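# What does two-stage least squares estimate? Series IV regression without completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the limit distribution of unpenalized series two-stage least squares (2SLS) in nonparametric IV regression with no completeness, rank, or instrument-strength condition. We assume a bounded, noisy outcome, a density ratio bounded above and below, continuity in the instrument, and a sieve approximation condition. There are $J$ regressors and $m\to\infty$ instruments, with $\limsup J/m<1$ and $m^2J^2\log n=o(n)$. Every linear functional of the estimator is asymptotically normal around a Tikhonov solution with parameter $m/n$, whose penalty is a weighted prediction error. For a fixed distribution whose identified set the sieve approximates, this center approaches the point of that set which best predicts the outcome, and one standard error is consistent for identified and nonidentified functionals alike. Under further smoothness and source conditions, intervals for identified functionals have correct coverage. For nonidentified continuous functionals, they shrink at the rate $m^{-1/2}$ around a value that need not be the structural one.

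**Keywords:** completeness condition, nonidentified models, series two-stage least squares, many instruments, implicit regularization.

**JEL Classifications:** C14, C26

## 1 Introduction

The nonparametric IV model $Y=\varphi(Z)+U$, $\mathbb E[U|W]=0$, leads to the linear equation
$$K\varphi=r,$$
where $K$ is the conditional expectation operator and $r=\mathbb E[Y|W]$. Spectral estimators solve it with an explicit penalty or filter. Series 2SLS simply regresses $Y$ on $J$ functions of $Z$, using $m$ functions of $W$ as instruments.

The solution is unique when $K$ is injective. This is the completeness condition, and it cannot be tested; see Canay, Santos, and Shaikh (2013). Babii and Florens (2024) show that spectral estimators survive its failure. They converge to the solution of minimal norm, although their functionals can acquire a weighted chi-squared component. That analysis rests on the regularization. Nothing in series 2SLS visibly selects a solution, and the matrix it inverts may have a singular population counterpart.

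We show that first-stage noise makes the selection. Suppose that the outcome and design are regular (Assumption 2.1), that the sieve approximately solves the equation, and that $m\to\infty$, $\limsup J/m<1$ and $m^2J^2\log n=o(n)$. We obtain three results.

1. Every linear functional of 2SLS is asymptotically normal around a Tikhonov solution with parameter $m/n$. This holds uniformly over strong, weak, incomplete and irrelevant instruments.
2. For a fixed distribution whose identified set the sieve approximates, the center approaches the solution with the smallest weighted prediction error. The weight is the first-stage leverage minus the second-stage leverage. In the directions that the instrument misses, 2SLS therefore reports a weighted regression.
3. In the setting of the second result, one explicit standard error gives a standard normal $t$-ratio around that center for every functional.

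The consequences cut both ways. Under smoothness and source conditions, inference on identified functionals needs neither completeness nor a penalty. However, intervals for nonidentified continuous functionals also shrink to a point, so a narrow interval does not by itself indicate identification.

**Contribution and related literature.** First, series estimation goes back to Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007). The distribution theory of Chen and Pouzo (2015) and Chen and Christensen (2018) assumes identification. For 2SLS, the latter also require the smallest singular value of the sieve first stage to dominate $\sqrt{m/n}$. We allow it to be zero.

Second, existing results without completeness select a solution deliberately; see Santos (2011), Bennett et al. (2022), Meunier et al. (2024), and Babii and Florens (2024). Smucler, Robins, and Rotnitzky (2025) and Graham and Rotnitzky (2026) show that Wald intervals for the structural functional are not uniformly valid in broad models. Accordingly, our uniformity concerns the center, and our structural coverage statements are pointwise.

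Third, the drift of 2SLS toward least squares is classical when the number of parameters is fixed; see Nagar (1959), Phillips (1989), and Bekker (1994). The closest idea is in Han and Phillips (2006), where the variability of many moments helps determine the limit of GMM. Our variance correction plays the role of the many-instrument term in Chao et al. (2012). The best predictor among linear IV solutions appears in Rothenhäusler et al. (2021) and Jakobsen and Peters (2022). In our setting the number of parameters can be proportional to the number of moments, so the criterion is not uniformly close to its mean. To our knowledge, no limit theory for this case allows an arbitrary first stage.

Section 2 describes the estimand. Section 3 gives the limit theory, Section 4 treats inference, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification

Let $\mathcal E=L_2(Z)$ and $\mathcal H=L_2(W)$, both with norm $\|\cdot\|$, and let $Kh=\mathbb E[h(Z)|W]$. The identified set is $I_0=\varphi+\mathcal N(K)$. The best approximation $\varphi_1$ of Babii and Florens (2024) is its element of minimal norm. We write $\lesssim$ and $\asymp$ for inequalities up to constants independent of $n$.

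**Assumption 2.1.** *For constants $0<c<1<C$: (i) $W\in[0,1]^q$, and $(Z,W)$ has a density $k$ with respect to the product of its marginals, with $c\le k\le C$; (ii) $|Y|\le C$ and $\operatorname{Var}(Y|Z,W)\ge c$; (iii) the functions $w\mapsto k(z,w)$ and $w\mapsto\mathbb E[Y|Z=z,W=w]$ have a modulus of continuity $\omega$ that does not depend on $z$.*

The assumption allows independence of $Z$ and $W$, operators of finite rank, and arbitrarily fast decay of the singular values. It excludes components common to $Z$ and $W$.

For a bounded weight $\pi\ge0$ with $\mathbb E\pi(W)>0$, define the *best predicting solution*
$$\varphi[\pi]=\arg\min_{h\in I_0}\mathbb E\left[\pi(W)(Y-h(Z))^2\right].$$
It exists and is unique because $\mathbb E[\pi(W)h^2(Z)]\asymp\mathbb E\pi(W)\,\|h\|^2$. Within $I_0$, it is characterized by
$$\kappa[\pi]\triangleq\mathbb E\left[\pi(W)(Y-\varphi[\pi](Z))\,\big|\,Z\right]\in\mathcal N(K)^\perp. \tag{1}$$

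Thus $\varphi[\pi]=\varphi$ if and only if $\mathbb E[\pi(W)U|Z]\perp\mathcal N(K)$. This restricts the endogeneity, whereas $\varphi_1=\varphi$ restricts the structural function. In particular, $\varphi[\pi]=\varphi$ for all $\pi$ if either completeness holds or $\mathbb E[U|Z,W]=0$. With a constant weight, $\varphi[1]$ is the point of $I_0$ nearest to $\mathbb E[Y|Z]$.

**Example 2.1** (Irrelevant instrument). *If $k\equiv1$, then $\varphi_1=\mathbb EY$ and $\varphi[1]=\mathbb E[Y|Z]$.*

**Example 2.2** (An instrument that moves only $|Z|$). *Let $Z$ be symmetric given $W$, and let $K$ be injective on even functions. Then $\mathcal N(K)$ consists of the odd functions, and $\varphi_1$ is the even part of $\varphi$. The function $\varphi[1]$ is the even part of $\varphi$ plus the odd part of $\mathbb E[Y|Z]$.*

## 3 Limit Theory

We observe an i.i.d. sample $(Y_i,Z_i,W_i)_{i=1}^n$. Let $\Psi\subset\mathcal E$ and $\mathcal B\subset\mathcal H$ be nonrandom spaces of dimensions $J$ and $m$, which depend on $n$. Let $\psi$ and $b$ be orthonormal bases of these spaces, written as column vectors, and let $\Pi$ be the orthogonal projection on $\mathcal B$.

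Let $\mathbf P$ be the $n\times n$ projection on the sample instruments, and let $\boldsymbol\Psi$ be the matrix of regressors. The estimator is
$$\hat\varphi=\psi'(\boldsymbol\Psi'\mathbf P\boldsymbol\Psi)^{-1}\boldsymbol\Psi'\mathbf P\mathbf Y .$$
It does not depend on the choice of bases. Under the assumptions below, the inverse exists with probability tending to one. Put
$$\alpha=\frac mn,\qquad\|h\|_\alpha^2=\|h\|^2+\alpha^{-1}\|\Pi Kh\|^2 .$$

Let $\hat\pi(w)$ be $n/m$ times the difference between two leverages of the point $w$: in the regression on the instruments, and in the regression on the fitted regressors. If $\mathbf H$ is the projection on the columns of $\mathbf P\boldsymbol\Psi$, then $\hat\pi(W_i)=(\mathbf P_{ii}-\mathbf H_{ii})/\alpha$.

### 3.1 Gaussian Approximation

**Assumption 3.1.** *(i) $|\psi(z)|^2\le CJ$ and $|b(w)|^2\le Cm$; (ii) $J\le(1-c)m$, $m\to\infty$, and $m^2J^2\log n/n\to0$.*

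**Assumption 3.2.** *Some $h_0\in\Psi$ satisfies $\|h_0\|\le C$ and $\|\Pi(r-Kh_0)\|^2\le C\alpha$.*

Assumption 3.2 asks that the sieve fit the moment conditions to within their sampling error. Neither assumption bounds the strength of the instrument from below.

**Theorem 3.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. The distribution may depend on $n$, provided that $c$, $C$ and $\omega$ do not. Then there are nonrandom weights $\pi_n$ and self-adjoint operators $G_n$ on $\mathcal B$ with*
$$0\le\pi_n\le\frac{|b|^2}m,\qquad\mathbb E\pi_n(W)=1-\frac Jm,\qquad\|\hat\pi-\pi_n\|\xrightarrow{p}0,\qquad\frac{I}{1+O(J/m)}\le G_n\le I,$$
*for which the following holds. Define*
$$\bar\varphi_n=\arg\min_{h\in\Psi}\ \left\|G_n^{1/2}\Pi(r-Kh)\right\|^2+\alpha\,\mathbb E\left[\pi_n(W)(Y-h(Z))^2\right]. \tag{2}$$
*For every sequence $\mu=\mu_n$ of nonzero linear functionals on $\Psi$, there are nonrandom $\sigma_n$ such that*
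$$\frac{\mu(\hat\varphi)-\mu(\bar\varphi_n)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad\sigma_n^2\asymp\sup_{h\in\Psi\setminus\{0\}}\frac{\mu(h)^2}{m\|h\|^2+n\|\Pi Kh\|^2}.$$

The theorem covers averages, point evaluations and derivatives. Since it allows arbitrary sequences of distributions, the approximation is uniform over the class defined by the assumptions. When $n\|\Pi Kh\|^2$ dominates $m\|h\|^2$ on $\Psi$, we recover the order of the usual sieve variance.

To see where (2) comes from, fix $h$. The sample criterion $|\mathbf P(\mathbf Y-h(\mathbf Z))|^2/n$ has mean close to $\|\Pi(r-Kh)\|^2+n^{-1}\mathbb E[|b(W)|^2(Y-h(Z))^2]$. The second term acts as a Tikhonov penalty. When $J$ is proportional to $m$, this calculation is no longer sufficient. Minimization absorbs $J$ of the $m$ degrees of freedom, and $\pi_n$ and $G_n$ record the effect.

Heuristically, no chi-squared component remains because the degenerate quadratic form is spread over about $m$ comparable directions. With $m$ fixed and irrelevant instruments, the limit is not Gaussian; see Phillips (1989).

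### 3.2 The Estimand

**Assumption 3.3.** *The distribution is fixed; $\Pi g\to g$ for every $g\in\mathcal H$; and $\inf_{h\in\Psi}\|h-\phi\|_\alpha\to0$ for every $\phi\in I_0$.*

The last condition prevents the sieve itself from acting as an identifying restriction, and it implies Assumption 3.2. Let $\Pi_\Psi$ be the projection on $\Psi$. Since $\|K(I-\Pi_\Psi)\phi\|\le\|K(I-\Pi_\Psi)\|\,\|(I-\Pi_\Psi)\phi\|$, the condition holds if $\Pi_\Psi\to I$ strongly and $\|K(I-\Pi_\Psi)\|^2\lesssim\alpha$.

**Theorem 3.2.** *Suppose that Assumptions 2.1, 3.1 and 3.3 hold. Then $\|\bar\varphi_n-\varphi[\pi_n]\|_\alpha\to0$, $\|\varphi[\hat\pi]-\varphi[\pi_n]\|\xrightarrow{p}0$, and*
$$\langle\hat\varphi-\varphi[\pi_n],\mu\rangle\xrightarrow{p}0\qquad\text{for every }\mu\in\mathcal E .$$
*If, in addition, $J/m\to0$ and $|b|^2/m$ converges weakly in $\mathcal H$ to some $\pi$, then $\|\hat\varphi-\varphi[\pi]\|\xrightarrow{p}0$.*

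In particular, every identified continuous functional is estimated consistently, with no source condition.

### 3.3 Application to Splines

Let $Z\in[0,1]^p$, and let the marginal densities of $Z$ and $W$ be bounded above and below. Suppose that $k$ has Hölder smoothness $s$. Take tensor-product splines of fixed order greater than $s$, with quasi-uniform knots.

Assumption 3.1(i) then holds. The operators $K$ and $K^*$ map unit balls into Hölder balls, so
$$\|K(I-\Pi_\Psi)\|\lesssim J^{-s/p},\qquad\|(I-\Pi)K\|\lesssim m^{-s/q}. \tag{3}$$
Assumption 3.3 therefore holds if $J^{-2s/p}\lesssim\alpha$. For $m\asymp J$, the admissible range is
$$n^{p/(2s+p)}\lesssim J\ll(n/\log n)^{1/4},$$
which is nonempty when $s>3p/2$.

The estimand can depend on where the knots are placed. Let $q=1$ and $J/m\to0$. For an interval $A$, the quantity $\mathbb E[|b(W)|^2\mathbb 1_A(W)]=\operatorname{tr}(\Pi\mathbb 1_A\Pi)$ is at least the number of B-splines supported in $A$. The same holds for the complement of $A$, and the two traces sum to $m$. Hence $|b|^2/m$ converges weakly to the density of the limiting knot distribution with respect to the law of $W$. Knots at the population quantiles of $W$ give the limit $\varphi[1]$. Equally spaced knots give $\varphi[1/f_W]$.

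## 4 Linear Functionals

Write $\boldsymbol\mu=(\mu(\psi_j))_{j\le J}$, and put
$$\gamma=\boldsymbol\Psi(\boldsymbol\Psi'\mathbf P\boldsymbol\Psi)^{-1}\boldsymbol\mu,\qquad\lambda=\mathbf P\gamma,\qquad\hat u_i=Y_i-\hat\varphi(Z_i).$$
Then $\mu(\hat\varphi)=\sum_i\lambda_iY_i$, and the conventional robust variance is $\hat s_0^2=\sum_i\lambda_i^2\hat u_i^2$.

We also need smoothed residuals. Let $\tilde\varphi$ be the least squares fit of the values $\hat\varphi(Z_i)$ on a nonrandom subspace $\Psi_0\subset\Psi$, and let $\tilde u_i=Y_i-\tilde\varphi(Z_i)$. Define
$$\hat s^2=\left|\sum_{i=1}^n\lambda_i\tilde u_i\left\{\lambda_i\hat u_i+\gamma_i(\mathbf P\hat u)_i\right\}\right| .$$

**Assumption 4.1.** *$\dim\Psi_0=o(m)$, and $\inf_{h\in\Psi_0}\|h-\phi\|\to0$ for every $\phi\in I_0$.*

When $J/m\to0$, one can take $\Psi_0=\Psi$, so that $\tilde u=\hat u$.

**Theorem 4.1.** *Suppose that Assumptions 2.1, 3.1, 3.3 and 4.1 hold. For every sequence of nonzero linear functionals on $\Psi$, we have $\hat s/\sigma_n\xrightarrow{p}1$, and hence*
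$$\frac{\mu(\hat\varphi)-\mu(\bar\varphi_n)}{\hat s}\xrightarrow{d}N(0,1).$$
*The ratios $\hat s_0/\sigma_n$ and $\sigma_n/\hat s_0$ are bounded in probability.*

Computing $\hat s$ requires no knowledge of $\mathcal N(K)$ or of the convergence rate. The next result describes what the intervals cover.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\mu(h)=\langle\mu,h\rangle$ for a fixed $\mu\in\mathcal E$ that is not orthogonal to $\Psi$.*

*(i) If $\mu\perp\mathcal N(K)$, then $\sigma_n=o(m^{-1/2})$. Otherwise $\sigma_n\asymp m^{-1/2}$.*

*(ii) If $\liminf|\mu(\varphi[\pi_n]-\varphi)|>0$, then Wald intervals based on $\hat s$ or $\hat s_0$ cover $\mu(\varphi)$ with probability tending to zero.*

*(iii) Take the setting of Section 3.3 with $J^{-2s/p}\lesssim\alpha$. Let $\mu$ and the functions $\mathbb E[Y|Z=\cdot,W=w]$ lie in a Hölder ball of smoothness $s$. Suppose that, for some $\beta\in(0,1]$,*
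$$\kappa[\pi_n]=(K^*K)^{\beta/2}\nu_n,\qquad\|\nu_n\|=O(1),\qquad m^{1/2}\left(\alpha^{1/2}+m^{-s/q}\right)^\beta\to0. \tag{4}$$
*Then $\mu(\hat\varphi-\varphi[\pi_n])/\hat s\xrightarrow{d}N(0,1)$. If also $\mu\perp\mathcal N(K)$, then $\mu(\hat\varphi-\varphi)/\hat s\xrightarrow{d}N(0,1)$.*

The source condition in (4) concerns the endogeneity bias. When $s>q/2$, all of (4) holds automatically with $\beta=1$ if $K$ has finite rank or if $\mathbb E[U|Z,W]=0$.

## 5 Conclusion

Under the stated regularity and growth conditions, overidentified series 2SLS regularizes itself. Its functionals are asymptotically normal whatever the first stage. When the sieve approximates the identified set, they track the best predicting solution and admit a common standard error. Completeness is one condition under which that solution is structural, and exogeneity is another.

The results do not cover $m=J$, data-dependent sieves, or regressors that also serve as instruments.

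## APPENDIX

### A.1 The Gaussian Model

We first study a Gaussian version of the sample moments and then couple it to the data. Combining integration by parts with the Poincaré inequality is a standard method for random matrices; see Pastur and Shcherbina (2011).

Elements of $\Psi$ and functionals on $\Psi$ are identified with vectors in $\mathbf R^J$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a matrix. Put $T=(Y,\psi(Z)')'$. The symbol $\mathbb E^\circ$ integrates over one observation $(Y,Z,W)$ with everything else held fixed, and $\mathbb E_n$ is the sample mean. Inside them, $b=b(W)$ and $\psi=\psi(Z)$. All statements are for large $n$.

By Assumption 2.1, for $t\in\mathbf R$ and $h\in\mathcal E$,
$$\mathbb E[(tY+h(Z))^2|W]\asymp t^2+\|h\|^2. \tag{A.1}$$
The upper bound is immediate. For the lower bound, the left side is at least $ct^2$, and $c\|h\|^2\le\mathbb E[h^2|W]\le2\mathbb E[(tY+h)^2|W]+2C^2t^2$.

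Let $D_n=(y_n,X_n)=\alpha^{-1/2}\mathbb E_n[bT']$, an $m\times(1+J)$ matrix with mean $D_0=(y_0,M)$. For $h\in\Psi$,
$$|y_0-Mh|^2=\alpha^{-1}\|\Pi(r-Kh)\|^2,\qquad\|h\|_\alpha^2=|h|^2+|Mh|^2 .$$
Let $D=(y,X)=D_0+\Xi$, where $\Xi=(\eta,N)$ is centered Gaussian with
$$\mathbb E\langle\Xi,\Delta\rangle^2=m^{-1}\mathbb E^\circ(b'\Delta T)^2\asymp|\Delta|^2/m. \tag{A.2}$$
The equivalence follows from (A.1) and $\mathbb E^\circ bb'=I$. Define
$$Q=(X'X)^{-1},\quad R=I-XQX',\quad f=QX'y,\quad e=Ry,\quad\Lambda=1+\|\Xi\|+\|Q\|^{1/2}.$$

**Lemma A.1.** *Every fixed moment of $\Lambda$ is bounded, uniformly in $D_0$.*

*Proof.* Let $\Gamma$ have i.i.d. standard normal entries. By (A.2), a constant multiple of $m^{-1/2}\Gamma$ is distributed as $\Xi$ plus an independent centered Gaussian matrix. Jensen's inequality then bounds the moments of $\|\Xi\|$ by those of a multiple of $m^{-1/2}\|\Gamma\|$, which are bounded.

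Again by (A.2), we can write $D=D_1+\varsigma\Gamma$, with $D_1$ independent of $\Gamma$ and $\varsigma^2\asymp1/m$. We condition on $D_1$ and adapt an argument of Sankar, Spielman, and Teng (2006).

For a unit vector $v$, rotate $\mathbf R^J$ so that $v$ is the first basis vector. Then $1/(v'Qv)$ is the squared distance from the first column of $X$ to the span of the others. Given those others, it is $\varsigma^2$ times a noncentral chi-squared variable with $d=m-J+1$ degrees of freedom, which stochastically dominates a central one. With $j=\lfloor d/4\rfloor$,
$$\mathbb E(v'Qv)^j\le\varsigma^{-2j}\prod_{i=1}^j(d-2i)^{-1}\le\left(\frac2{\varsigma^2d}\right)^j .$$
Now let $v\sim N(0,I_J)$ be independent of $X$. Projecting $v$ on the top eigenvector of $Q$ gives $\mathbb E(v'Qv)^j\ge j!\,\mathbb E\|Q\|^j$. Also $\mathbb E|v|^{2j}\le(J+2j)^j\le(2m)^j$. Therefore
$$(\mathbb E\|Q\|^j)^{1/j}\le\frac{4m}{\varsigma^2d\,(j!)^{1/j}}\lesssim1,$$
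because $d\asymp j\asymp m$. Since $j\to\infty$, the claim follows. $\square$

Write $A\prec B$ if $|A|\le C'\Lambda^{C'}B$ for a constant $C'$. We have $|h|\le\Lambda|Xh|$ and $\big||Xh|-|Mh|\big|\le\Lambda|h|$. Moreover, both $|e|$ and $|X(f-h_0)|$ are at most $|y-Xh_0|$, which is $\prec1$ by Assumption 3.2. Hence
$$\|h\|_\alpha\prec|Xh|\prec\|h\|_\alpha,\qquad|e|+|f|\prec1. \tag{A.3}$$

The derivatives with respect to $D$ in a direction $\Delta=(\Delta_y,\Delta_X)$ are
$$\begin{aligned}
df&=QX'(\Delta_y-\Delta_Xf)+Q\Delta_X'e, & dQ&=-Q(\Delta_X'X+X'\Delta_X)Q,\\
de&=R(\Delta_y-\Delta_Xf)-XQ\Delta_X'e, & dR&=-R\Delta_XQX'-XQ\Delta_X'R .
\end{aligned} \tag{A.4}$$
Since $\|XQ\|\le\Lambda$, all four are $\prec|\Delta|$, however large $M$ is.

We use three Gaussian facts. For a function $F$ of $D$, the Poincaré inequality and integration by parts read
$$\operatorname{Var}F\lesssim m^{-1}\mathbb E\|dF\|^2,\qquad\mathbb E[\Xi F]=m^{-1}\mathbb E\,\mathbb E^\circ[bT'\,dF(bT')]. \tag{A.5}$$
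The third is the second-order Poincaré inequality of Chatterjee (2009), in the form of Nourdin, Peccati, and Reinert (2009). Let $H$ be a function of a standard Gaussian vector, with mean zero and variance one, in the Gaussian Sobolev space $W^{2,4}$. Then its Wasserstein distance to $N(0,1)$ is at most a universal constant times $(\mathbb E|\nabla H|^4\,\mathbb E\|\nabla^2H\|^4)^{1/4}$.

These facts apply to all functions used below. They are smooth off the algebraic set where $X$ loses rank. That set has codimension $m-J+1\ge2$, so almost every line in a given direction avoids it. The functions and their derivatives are bounded by powers of $\Lambda$. Their classical derivatives are therefore weak derivatives with the required moments.

For a nonzero functional $\mu$, put
$$\tau=\sup_{h\ne0}\frac{|\mu'h|}{\|h\|_\alpha},\qquad g=Q\mu,\qquad a=Xg,\qquad F=\mu'f=a'y,\qquad\sigma_n^2=\operatorname{Var}F .$$

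**Lemma A.2.** *We have $\sigma_n^2\asymp\tau^2/m$, and $(F-\mathbb EF)/\sigma_n$ is within Wasserstein distance $O(m^{-1/2})$ of $N(0,1)$.*

*Proof.* Since $|a|=\sup_h|\mu'h|/|Xh|$, (A.3) gives $\tau\prec|a|\prec\tau$ and $|g|\prec\tau$. By (A.4),
$$\begin{gathered}
dF=a'(\Delta_y-\Delta_Xf)+g'\Delta_X'e,\\
da=R\Delta_Xg-XQ\Delta_X'a,\qquad dg=-Q\Delta_X'a-QX'\Delta_Xg .
\end{gathered} \tag{A.6}$$
Thus $|da|$ and $\|dg\|_\alpha$ are $\prec\tau|\Delta|$, and $\|dF\|+\|d^2F\|\prec\tau$.

The Poincaré inequality gives $\sigma_n^2\lesssim\tau^2/m$. For the reverse bound, write $D=D_1+\varsigma\Gamma$ and condition on everything except the first column of $\Gamma$. This gives $\sigma_n^2\ge\varsigma^2\mathbb E|a|^2\gtrsim\tau^2/m$.

In standard Gaussian coordinates, the gradient of $F/\sigma_n$ is $\prec1$ and its Hessian has norm $\prec m^{-1/2}$. The second-order Poincaré inequality completes the proof. $\square$

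**Lemma A.3.** *There is a sequence $\epsilon_m\to0$ such that, for all $v\in\mathbf R^m$, $t\in\mathbf R^{1+J}$ and $A\in\mathbf R^{m\times J}$,*
$$m^{-1}\left|\mathbb E^\circ[(b'v)(b'A\psi)(T't)]\right|\le\epsilon_mm^{-1/2}|v|\,\|A\|\,|t| .$$

*Proof.* Normalize $|v|=\|A\|=|t|=1$, and let $\chi(w)=\mathbb E[\psi T't|W=w]$. Bessel's inequality and Assumption 2.1 give $|\chi(w)|\lesssim1$ and $|\chi(w)-\chi(w')|\lesssim\omega(|w-w'|)$.

Partition $[0,1]^q$ into $L$ equal cubes $C_l$, with diameter $\epsilon$ and centers $w_l$. Replacing $\chi(W)$ by $\chi(w_l)$ on $C_l$ changes the expectation by at most a multiple of $\omega(\epsilon)\mathbb E^\circ[|b'v||b|]\le\omega(\epsilon)\sqrt m$. What remains is $\sum_lv'\mathbb E^\circ[bb'\mathbb 1_{C_l}]A\chi(w_l)=O(L)$. Let $L\to\infty$ with $L=o(\sqrt m)$. $\square$

We can now define the objects in Theorem 3.1. Let $V(w)=\mathbb E[\psi\psi'|W=w]$ and
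$$\pi^*(w)=\frac{b(w)'Rb(w)}m,\qquad\delta(w)=\frac{\operatorname{tr}(V(w)Q)}m .$$
Put $\pi_n(w)=\mathbb E\pi^*(w)$, $\delta_n(w)=\mathbb E\delta(w)$, and $G_n=(I+\mathbb E^\circ[\delta_n(W)bb'])^{-1}$. The matrix $R$ is a projection of rank $m-J$, and $0\le\delta_n\lesssim J/m$. This gives the stated bounds on $\pi_n$ and $G_n$, and the mean of $\pi_n$.

By (A.4), $d\pi^*(w)\prec|\Delta|$ and $d\delta(w)\prec m^{-1/2}|\Delta|$. The Poincaré inequality yields, uniformly in $w$ and $v\in\mathbf R^J$,
$$\operatorname{Var}\pi^*(w)\lesssim\frac1m,\quad\operatorname{Var}\delta(w)\lesssim\frac1{m^2},\quad\operatorname{Var}(b(w)'e)\lesssim1,\quad\operatorname{Var}(v'f)\lesssim\frac{|v|^2}m. \tag{A.7}$$

Define an inner product on $\mathcal E$ by
$$B(h,\tilde h)=\alpha^{-1}\langle\Pi Kh,G_n\Pi K\tilde h\rangle+\mathbb E^\circ[\pi_nh\tilde h].$$
Since $\mathbb E^\circ\pi_n\ge c$, we have $B(h,h)\asymp\|h\|_\alpha^2$. The first-order condition for (2) is
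$$(Mh)'G_n(y_0-M\bar\varphi_n)+\mathbb E^\circ[\pi_nh(Y-\bar\varphi_n)]=0,\qquad h\in\Psi. \tag{A.8}$$

**Lemma A.4.** $\|\mathbb Ef-\bar\varphi_n\|_\alpha=o(m^{-1/2})$.

*Proof.* Put $\bar f=\mathbb Ef$ and $\bar e=\mathbb Ee=y_0-M\bar f-\mathbb E[Nf]$. For a unit vector $v\in\mathbf R^m$, (A.4) and (A.5) give
$$v'\mathbb E[Nf]=\mathbb E\,\mathbb E^\circ[(b'v)\delta(W)(b'e)]+m^{-1}\mathbb E\,\mathbb E^\circ[(b'v)(b'XQ\psi)(Y-\psi'f)].$$
The second term is $o(m^{-1/2})$ by Lemma A.3. By (A.7), $\operatorname{Cov}(\delta(w),b(w)'e)=O(1/m)$, so the first term is $v'(G_n^{-1}-I)\bar e+O(1/m)$. These bounds are uniform in $v$. Therefore
$$|\bar e-G_n(y_0-M\bar f)|=o(m^{-1/2}). \tag{A.9}$$

Next, $X'e=0$ implies $(Mh)'\bar e+\mathbb E[(Nh)'e]=0$ for nonrandom $h\in\Psi$. Integrating by parts again,
$$\mathbb E[(Nh)'e]=\mathbb E\,\mathbb E^\circ[\pi^*h(Y-\psi'f)]-m^{-1}\mathbb E\,\mathbb E^\circ[(b'e)(b'XQ\psi)h].$$
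The second term is $o(m^{-1/2})|h|$ by Lemma A.3. By (A.7), $\operatorname{Cov}(\pi^*(w),h'V(w)f)=O(|h|/m)$, so the first term is $\mathbb E^\circ[\pi_nh(Y-\bar f)]+O(|h|/m)$. With (A.9), we obtain
$$(Mh)'G_n(y_0-M\bar f)+\mathbb E^\circ[\pi_nh(Y-\bar f)]=o(m^{-1/2})\|h\|_\alpha ,$$
uniformly in $h$. Subtract (A.8) and take $h=\bar\varphi_n-\bar f$. The left side becomes $B(h,h)\asymp\|h\|_\alpha^2$. $\square$

Let $\Omega=(\mathbb E_nbb')^{-1}$. The estimator $\hat\varphi$ minimizes $|\Omega^{1/2}(y_n-X_nh)|$.

**Lemma A.5.** *The sample and $D$ can be constructed on one probability space so that $\|\hat\varphi-f\|_\alpha=o_P(m^{-1/2})$ and*
$$\|\Omega-I\|+\|(X_n-X)Q^{1/2}\|+|y_n-X_n\hat\varphi-e|=o_P(1).$$

*Proof.* We use Eldan, Mikulincer, and Zhai (2020), Theorem 1. It states that the normalized sum of $n\ge2$ centered i.i.d. vectors in $\mathbf R^d$, bounded in norm by $L$, is within quadratic Wasserstein distance $O(L\sqrt{d\log n/n})$ of the Gaussian law with the same covariance. The constant is universal.

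Apply it to $bT'-\mathbb E^\circ bT'$, with $d=m(J+1)$ and $L\lesssim\sqrt{mJ}$. We obtain $D_n=D_0+\Xi_0+E_0$, where $\Xi_0$ is centered Gaussian with the covariance of $m^{-1/2}bT'$, and
$$|E_0|=O_P\left(m^{-1/2}\,mJ\sqrt{\log n/n}\right)=o_P(m^{-1/2}).$$
Let $\zeta\sim N(0,1)$ be independent of everything else. Since $n^{-1/2}D_0=m^{-1/2}\mathbb E^\circ bT'$, the matrix $\Xi=\Xi_0+\zeta n^{-1/2}D_0$ satisfies (A.2). As $|\Xi_0|=O_P(\sqrt J)$,
$$(\tilde y,\tilde X)\triangleq(1+\zeta n^{-1/2})D_n=D+E,\qquad|E|=o_P(m^{-1/2}).$$
This rescaling leaves $\hat\varphi$ unchanged.

Because $|b|^2\le Cm$, Rudelson's law of large numbers gives $\|\mathbb E_nbb'-I\|=O_P(\sqrt{m\log m/n})$; see Belloni et al. (2015), Lemma 6.2. Thus $\|\Omega-I\|=o_P(m^{-1/2})$.

Uniformly in $h$, we have $|\tilde Xh|=(1+o_P(1))|Xh|$. In particular, $\hat\varphi$ exists with probability tending to one. Put $\tilde e=\tilde y-\tilde Xf=e+o_P(m^{-1/2})$ and $h=\hat\varphi-f$. The normal equations and $X'e=0$ give
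$$(\tilde Xh)'\Omega\tilde Xh=(\tilde Xh)'(\Omega\tilde e-e)+((\tilde X-X)h)'e=o_P(m^{-1/2})\|h\|_\alpha .$$
The first claim follows from (A.3). The others follow from $\|XQ^{1/2}\|=1$ and $\tilde y-\tilde X\hat\varphi=\tilde e-\tilde Xh$. $\square$

### A.2 Proofs of Main Results

*Proof of Theorem 3.1.* By Lemmas A.4 and A.5,
$$\mu(\hat\varphi-\bar\varphi_n)=F-\mathbb EF+o_P(\tau m^{-1/2}).$$
Lemma A.2 gives the normal limit. It also gives the order of $\sigma_n^2$, since $\tau^2/m$ is the supremum in the statement.

Finally, $\hat\pi=b'\Omega^{1/2}\hat R\Omega^{1/2}b/m$, where $\hat R$ projects on the orthogonal complement of the range of $\Omega^{1/2}X_nQ^{1/2}$. By Lemma A.5, the latter matrix is within $o_P(1)$ of $XQ^{1/2}$, whose columns are orthonormal. Hence $\|\hat R-R\|=o_P(1)$ and $\sup_w|\hat\pi(w)-\pi^*(w)|=o_P(1)$. By (A.7), $\mathbb E\|\pi^*-\pi_n\|^2\lesssim1/m$. $\square$

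*Proof of Theorem 3.2.* The set $\mathcal W=\{\pi:0\le\pi\le2C,\ \mathbb E^\circ\pi\ge c/2\}$ is weakly compact in $\mathcal H$. It contains $\pi_n$ and $|b|^2/m$, and it contains $\hat\pi$ with probability tending to one. Comparing $\varphi[\pi]$ with $\varphi$ in its definition and using (A.1) shows that $\|\varphi[\pi]\|$ is bounded on $\mathcal W$.

*Dependence on the weight.* For $\pi\in\mathcal W$, let $A_\pi v=\mathbb E[v(W)(Y-\varphi[\pi](Z))|Z]$. The kernel of this operator is $k(z,w)\{\mathbb E[Y|z,w]-\varphi[\pi](z)\}$, which is bounded in $L_2(Z)$ uniformly in $w$ and $\pi$. So $A_\pi$ is Hilbert–Schmidt, and $\|A_\pi v\|\lesssim\mathbb E^\circ|v|$.

For $\tilde\pi\in\mathcal W$, put $h=\varphi[\pi]-\varphi[\tilde\pi]\in\mathcal N(K)$. Then
$$\kappa[\pi]-\kappa[\tilde\pi]=A_\pi(\pi-\tilde\pi)-hK^*\tilde\pi .$$
By (1), the left side is orthogonal to $h$. Since $K^*\tilde\pi\asymp1$,
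$$\|\varphi[\pi]-\varphi[\tilde\pi]\|+\|\kappa[\pi]-\kappa[\tilde\pi]\|\lesssim\|A_\pi(\pi-\tilde\pi)\|\lesssim\mathbb E^\circ|\pi-\tilde\pi|. \tag{A.10}$$
This proves the claim about $\varphi[\hat\pi]$. Because $A_\pi$ is compact, it also shows that $\varphi[\cdot]$ and $\kappa[\cdot]$ are continuous from the weak topology of $\mathcal W$ to the norm topology. Their ranges are therefore compact.

*Regularization bias.* Take $h_*\in\Psi$ and $v\in\mathcal B$, and put $h=\bar\varphi_n-h_*$. Since $r=K\varphi[\pi_n]$, equation (A.8) gives
$$B(h,h)=B(h,\varphi[\pi_n]-h_*)+\langle\kappa[\pi_n]-K^*v,h\rangle+\langle v,\Pi Kh\rangle .$$
Consequently,
$$\|\bar\varphi_n-h_*\|_\alpha\lesssim\|\varphi[\pi_n]-h_*\|_\alpha+\|\kappa[\pi_n]-K^*v\|+\alpha^{1/2}\|v\|. \tag{A.11}$$

Consider the two functions
$$\phi\mapsto\inf_{h\in\Psi}\|\phi-h\|_\alpha\quad\text{on }I_0,\qquad\kappa\mapsto\inf_{v\in\mathcal B}\{\|\kappa-K^*v\|+\alpha^{1/2}\|v\|\}\quad\text{on }\mathcal N(K)^\perp .$$
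Both tend to zero pointwise, by Assumption 3.3 and $\mathcal N(K)^\perp=\overline{\mathcal R(K^*)}$. Both are 1-Lipschitz for $\|\cdot\|$, the first because $\|\cdot\|_\alpha=\|\cdot\|$ on $\mathcal N(K)$. They therefore tend to zero uniformly on compact sets, and (A.11) gives $\|\bar\varphi_n-\varphi[\pi_n]\|_\alpha\to0$.

*Sampling error.* Lemmas A.4 and A.5 give $\hat\varphi-\bar\varphi_n=f-\mathbb Ef+o_P(1)$ in norm. By (A.7), $\operatorname{Var}\langle f,\mu\rangle\lesssim\|\mu\|^2/m$, which proves the claim for functionals.

Also by (A.7), $\mathbb E|f-\mathbb Ef|^2\lesssim J/m$. Moreover, $\mathbb E^\circ\big||b|^2/m-\pi_n\big|=J/m$. Under the additional conditions, $\pi_n\to\pi$ weakly, and the continuity of $\varphi[\cdot]$ completes the proof. $\square$

*Proof of Theorem 4.1.* Put $t=(1,-\bar\varphi_n')'$, $u=T't=Y-\bar\varphi_n(Z)$, and $\rho=D_0t$. By Theorem 3.2, $|t|=O(1)$ and $|\rho|\to0$.

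*A variance identity.* Since $X'a=\mu$, we have $F-\mu'\bar\varphi_n=a'\rho+a'\Xi t$. Multiply by $F-\mathbb EF$, take expectations, and apply (A.5) and (A.6). This gives
$$\sigma_n^2=m^{-1}\mathbb ES+\operatorname{Cov}(F,\ a'\rho+g'\xi-S_1), \tag{A.12}$$
where
$$S=\mathbb E^\circ\left[(b'a)u\{(b'a)(Y-\psi'f)+(\psi'g)(b'e)\}\right],$$
$$\xi=\mathbb E^\circ[\pi^*u\psi],\qquad S_1=m^{-1}\mathbb E^\circ[(b'a)(b'XQ\psi)u].$$

We show that each of $a'\rho$, $g'\xi$ and $S_1$ has variance $o(\tau^2/m)$. For $S_1$, this is Lemma A.3. For $a'\rho$, the Poincaré inequality gives a bound of order $|\rho|^2\tau^2/m$.

For $g'\xi$, (A.1) gives $\|\mathbb E^\circ[bb'u\,\psi'g]\|\lesssim|g|$, and so
$$g'd\xi=m^{-1}\operatorname{tr}\left(dR\ \mathbb E^\circ[bb'u\,\psi'g]\right)\prec\tau m^{-1/2}|\Delta| .$$
By (A.8) and (A.1), $|\xi'h|\lesssim(|\rho|+\|\pi^*-\pi_n\|)\|h\|_\alpha$ for $h\in\Psi$. Taking $h=dg$, we find
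$$d(g'\xi)\prec\tau\left(m^{-1/2}+|\rho|+\|\pi^*-\pi_n\|\right)|\Delta| .$$
The variable $\|\pi^*-\pi_n\|$ is bounded and tends to zero in probability. The Poincaré inequality gives the required bound.

The covariance in (A.12) is thus $o(\tau^2/m)$. By (A.2)–(A.4) and (A.6), $dS\prec\tau^2|\Delta|$, so $\operatorname{Var}S\lesssim\tau^4/m$. Hence $S/(m\sigma_n^2)\xrightarrow{p}1$.

*The sample analogue.* Put $\hat g=(X_n'\Omega X_n)^{-1}\mu$, $\hat a=\Omega X_n\hat g$ and $\hat e=\Omega(y_n-X_n\hat\varphi)$. Then
$$\psi(Z_i)'\hat g=m\gamma_i,\qquad b(W_i)'\hat a=m\alpha^{-1/2}\lambda_i,\qquad b(W_i)'\hat e=\alpha^{-1/2}(\mathbf P\hat u)_i,$$
so that
$$m\hat s^2=\left|\mathbb E_n\left[(b'\hat a)\tilde u\{(b'\hat a)\hat u+(\psi'\hat g)(b'\hat e)\}\right]\right|,\qquad m\hat s_0^2=\mathbb E_n[(b'\hat a)^2\hat u^2].$$
Lemma A.5 and $|Q^{1/2}\mu|=|a|$ give $|\hat a-a|+|\hat g-g|=o_P(\tau)$ and $|\hat e-e|+|\hat\varphi-f|=o_P(1)$.

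Let $\Pi_0$ be the projection on $\Psi_0$. Since $\mathbb E|\mathbb E_n\psi\psi'-I|^2\lesssim J^2/n$, we have $\tilde\varphi=\Pi_0\hat\varphi+o_P(1)$. By (A.7), $\mathbb E|\Pi_0(f-\mathbb Ef)|^2\lesssim\dim\Psi_0/m\to0$. Also $\Pi_0\bar\varphi_n-\bar\varphi_n\to0$, because $\bar\varphi_n$ approaches a compact subset of $I_0$. Thus $|\tilde\varphi-\bar\varphi_n|=o_P(1)$.

Finally, let $\Sigma$ and $\hat\Sigma$ be the population and sample second moment matrices of $b\otimes T$. The eigenvalues of $\Sigma$ are bounded above and below, and $\mathbb E|\hat\Sigma-\Sigma|^2\lesssim m^2J^2/n\to0$. Now
$$S=(a\otimes t)'\,\Sigma\left\{a\otimes\binom1{-f}+e\otimes\binom0g\right\},$$
and $m\hat s^2$ is the absolute value of the same expression with each factor replaced by its sample version. Hence $m\hat s^2=|S|+o_P(\tau^2)$, and $\hat s/\sigma_n\xrightarrow{p}1$. Likewise, $m\hat s_0^2\asymp|\hat a|^2(1+|\hat\varphi|^2)$ with probability tending to one, which proves the last claim. $\square$

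*Proof of Corollary 4.1.* (i) Recall that $\sigma_n\asymp\tau m^{-1/2}$, and note that
$$\tau\le\inf_{v\in\mathcal B}\{\|\mu-K^*v\|+\alpha^{1/2}\|v\|\}\le\|\mu\| .$$
The infimum tends to zero if $\mu\perp\mathcal N(K)$. Otherwise, let $\mu_0\ne0$ be the projection of $\mu$ on $\mathcal N(K)$. Assumption 3.3, applied to $\varphi$ and $\varphi+\mu_0$, gives $h\in\Psi$ with $\|h-\mu_0\|_\alpha\to0$. Hence $\liminf\tau\ge\|\mu_0\|$.

(ii) Both standard errors tend to zero in probability, and $\mu(\hat\varphi-\varphi[\pi_n])\xrightarrow{p}0$.

(iii) Put $\epsilon=\alpha^{1/2}+m^{-s/q}$. Truncating the singular value expansion of $\kappa[\pi_n]$ at $\epsilon$ gives $v\in\mathcal H$ with $\|\kappa[\pi_n]-K^*v\|\lesssim\epsilon^\beta$ and $\|v\|\lesssim\epsilon^{\beta-1}$. By (3),
$$\|\kappa[\pi_n]-K^*\Pi v\|+\alpha^{1/2}\|\Pi v\|\lesssim\epsilon^\beta .$$

By (1), $\varphi[\pi_n]=(\mathbb E[\pi_nY|Z]-\kappa[\pi_n])/K^*\pi_n$. Replacing $\kappa[\pi_n]$ by $K^*v$ changes this function by $O(\epsilon^\beta)$ in norm and produces one with Hölder norm $O(\epsilon^{\beta-1})$. Since $J^{-s/p}\lesssim\alpha^{1/2}\le\epsilon$, the projection $h_*=\Pi_\Psi\varphi[\pi_n]$ satisfies $\|h_*-\varphi[\pi_n]\|\lesssim\epsilon^\beta$. By (3), the same bound holds in $\|\cdot\|_\alpha$.

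Now (A.11) and (4) give $|\mu(\bar\varphi_n-h_*)|\lesssim\tau\epsilon^\beta=o(\sigma_n)$. Moreover,
$$|\mu(h_*-\varphi[\pi_n])|\le\|(I-\Pi_\Psi)\mu\|\,\|h_*-\varphi[\pi_n]\|\lesssim\alpha^{1/2}\epsilon^\beta=o(n^{-1/2}).$$
Taking $h=\Pi_\Psi\mu$ in the definition of $\tau$ shows that $\sigma_n\gtrsim n^{-1/2}$. Therefore $\mu(\bar\varphi_n-\varphi[\pi_n])=o(\sigma_n)$, and Theorem 4.1 applies. If $\mu\perp\mathcal N(K)$, then $\mu(\varphi[\pi_n])=\mu(\varphi)$. $\square$
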